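# Conditional Randomized Block Kaczmarz Detection: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Block Kaczmarz iterations let the units of a decentralized massive MIMO receiver refine one estimate in turn. The main theorem of Wang, Pan, Huang, Jin and Caire asserts that, under multi-step conditional sampling and a dynamic step-size, this estimate converges to the least squares solution with an explicit product bound. That theorem is false as stated, so it has no proof at full strength. Its bound can fail at the first iteration, and the limit can be a different vector. We give a short, self-contained proof of a corrected theorem. For a full column rank channel, positive sampling probabilities and any memory length, the iterates converge in mean square to an explicit weighted least squares solution. With this limit and corrected step-size constants, the product bound holds as written for independent sampling. For conditional sampling it holds up to a problem-dependent factor, which cannot be removed in general. The same proof shows that a rescaled gradient update reaches the ordinary least squares solution.**

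***Index Terms*—Distributed detection, massive MIMO, block Kaczmarz method, conditional sampling, weighted least squares.**

## I. Introduction

Decentralized receivers split a large antenna array among distributed units (DUs), so that no processor needs the whole channel matrix [2], [3]. The Kaczmarz method [4] suits this arrangement because each update reads only a few rows. Its randomized form converges exponentially on consistent systems [5]. With noise, the standard bounds for the row and block versions contain an error floor [6], [7].

To remove the floor, Wang *et al.* [1] combined a decreasing step-size with the multi-step conditional randomized block Kaczmarz (MCRBK) algorithm, which never selects any of the $f$ most recently used DUs. Their main result [1, Theorem 6] claims exact convergence to the least squares (LS) solution.

Several other works bear directly on this claim. The step-size recursion appears earlier in Marshall and Mickelin [8], for one pass through rows with independent noise. Whiting [9] recently proved the corresponding bound for a fixed inconsistent system, with single rows drawn independently in proportion to their squared norms. Censor, Eggermont and Gordon [10] showed that strongly underrelaxed cyclic Kaczmarz iterations approach a *weighted* LS solution. Goldshlager, Hu and Lin [11] found a weighted limit for tail averages of independently sampled block iterations.

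Dependent sampling belongs to the theory of stochastic approximation with Markov noise. There the Poisson equation is a standard tool [12], and mean-square rates of the kind obtained below are known under ergodicity assumptions [13], [14].

Our results are as follows, for a channel of full column rank and positive sampling probabilities.

- We disprove [1, Theorem 6]. Its inequality fails for the identity channel. Its limit is almost surely wrong under Rayleigh fading, when $q\le K<N$ and the sampling probabilities do not depend on the channel. Here $N$, $K$ and $q$ count the receive antennas, the transmit antennas and the antennas per DU.
- We identify the true limit for every $f$ and prove mean-square convergence to it, including for the step-sizes of [1].
- With corrected constants, we recover the product bound about this limit. It holds exactly for $f=0$, and up to a factor that we do not compute for $f\ge1$. Both statements also hold for a gradient update whose limit is the LS solution.

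The proof expands one square. For $f=0$, an induction then finishes the argument, without the auxiliary projection point and unrolled sums of products used in [1], [8]. This part extends Whiting's theorem to blocks and uses his cancellation by the normal equations. For $f\ge1$, one correction term reduces the problem to a scalar recursion, with no mixing estimate, coupling or prior bound on the iterates. The correction is the classical device of [12]–[14]. Our contribution is the disproof, the limit for this sampling rule, and one short argument covering all $f$.

Section II states the claim, and Section III refutes its inequality. Section IV proves the corrected theorem. Section V applies it to detection, and Section VI concludes.

*Notation:* $(\cdot)^H$ and $(\cdot)^\dagger$ denote the conjugate transpose and pseudoinverse, and $\|\cdot\|$ is the Euclidean or spectral norm. Unless stated otherwise, the channel and received signal are fixed and $E$ averages over the sampling. Constants in $O(\cdot)$ are nonrandom and independent of the iteration index, but may depend on all other data.

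## II. Preliminary

### A. Uplink Model

Let $\mathbf y=\mathbf H\mathbf x+\mathbf n$, where $\mathbf H\in\mathbb C^{N\times K}$ has full column rank and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$. The LS solution is $\mathbf x^*=\mathbf H^\dagger\mathbf y$. There are $r=N/q$ DUs, and DU $j$ holds the $q$ rows $\mathbf H_j$ and the corresponding entries $\mathbf y_j$.

### B. MCRBK with Dynamic Step-Size

Fix positive probabilities $p_1,\dots,p_r$ and a memory length $0\le f\le r-1$. The index $j_t$ is drawn from $p$ conditioned to avoid the previous $\min(f,t-1)$ indices. Thus $f=0$ gives independent sampling, while $f=r-1$ repeats the order of the first $r$ draws forever. With $j=j_t$, the update is

$$\mathbf x^t=\mathbf x^{t-1}+\alpha_t\mathbf H_j^\dagger(\mathbf y_j-\mathbf H_j\mathbf x^{t-1}). \tag{1}$$

Given $\eta\in(0,1]$ and $g(0)>0$, the step-sizes are

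$$\alpha_t=\frac{\eta g(t-1)}{1+\eta g(t-1)},\qquad g(t)=(1-\eta\alpha_t)g(t-1). \tag{2}$$

**Claim** ([1, Theorem 6]). *Let $\varphi=\min_j\lambda_{\min}(\mathbf H_j\mathbf H_j^H)>0$, and take*

$$\eta=\frac{\varphi}{\max_j\|\mathbf H_j\|^2},\qquad g(0)=\frac{\varphi\|\mathbf x^0-\mathbf x^*\|^2}{q\sigma^2}. \tag{3}$$

*Then, for every $\mathbf x^0$, the iteration (1) converges to $\mathbf x^*$ and*

$$E\|\mathbf x^L-\mathbf x^*\|^2\le\prod_{t=1}^L(1-\eta\alpha_t)\,\|\mathbf x^0-\mathbf x^*\|^2. \tag{4}$$

## III. Failure of the Claimed Bound

**Proposition 1.** *Let $\mathbf H=\mathbf I_K$ with $K\ge2$, $q=1$ and $p$ uniform. Then (4) fails at $L=1$ for every $f$, every $\mathbf y$ and every $\mathbf x^0\ne\mathbf x^*$.*

*Proof.* Here $\eta=1$ and $\mathbf x^*=\mathbf y$. The first step multiplies one uniformly chosen coordinate of the error by $1-\alpha_1$. Since $\alpha_1>0$ and $K\ge2$,

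$$\frac{E\|\mathbf x^1-\mathbf x^*\|^2}{\|\mathbf x^0-\mathbf x^*\|^2}=1-\frac{2\alpha_1-\alpha_1^2}{K}>1-\alpha_1. \tag{5}$$

This contradicts (4). □

The argument in [1] breaks at two places. First, [1, (23), (62)–(63)] needs the projection $\mathbf H_j^\dagger\mathbf H_j$ to have a positive least singular value, but this value is zero whenever $q<K$.

Second, [1, (60), (64)] treats $\mathbf y_j-\mathbf H_j\mathbf x^*$ as centered noise independent of the current iterate. In fact, this residual is correlated with those of the other DUs and is reused at every visit to DU $j$. The first error affects the rate, and the second affects the limit.

## IV. The Corrected Convergence Theorem

### A. Step-Sizes and Sampling Frequencies

**Lemma 1.** *For any $\eta\in(0,1]$ and $g(0)>0$, the sequence (2) satisfies*

$$\alpha_t\sim\frac1{\eta t},\qquad \alpha_{t-1}-\alpha_t=O(t^{-2}),\qquad \prod_{t=1}^L(1-\eta\alpha_t)\sim\frac1{\eta^2g(0)L}. \tag{6}$$

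*Proof.* The sequence $g$ is positive and decreasing, and

$$\frac1{g(t)}-\frac1{g(t-1)}=\frac{\eta^2}{1+\eta(1-\eta)g(t-1)}.$$

These increments are bounded away from zero, so $g(t)\to0$ and the increments tend to $\eta^2$. Now (6) follows from $1/\alpha_t=1+1/(\eta g(t-1))$ and the fact that the product equals $g(L)/g(0)$. □

Next, define a probability vector $\pi$ by

$$\pi_j\ \propto\sum_{\substack{S\subseteq\{1,\dots,r\}\\ |S|=f+1,\ j\in S}}\ \prod_{i\in S}p_i. \tag{7}$$

It equals $p$ when $f=0$, and it is uniform when $f=r-1$ or $p$ is uniform. The following lemma says that conditional sampling differs from sampling with $\pi$ by a bounded telescoping term.

**Lemma 2.** *There are uniformly bounded real random variables $c_j^t$, $t\ge f$, determined by $j_1,\dots,j_t$, such that for all $j$ and $t>f$,*

$$E\big[\mathbb 1\{j_t=j\}+c_j^t-c_j^{t-1}\ \big|\ j_1,\dots,j_{t-1}\big]=\pi_j. \tag{8}$$

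*Proof.* For $f=0$, take $c_j^t=0$. For $f=r-1$, take $c_j^t=t/r-\#\{s\le t:j_s=j\}$, which lies in $[-1,1]$.

Otherwise $1\le f\le r-2$. The windows $w_t=(j_{t-f+1},\dots,j_t)$ form a Markov chain on the tuples of $f$ distinct indices, with transition matrix $Q$.

This chain is irreducible. List all $r$ indices with the window at the end. Moving either the first or the second entry to the end is an allowed transition. These two moves are an $r$-cycle and its product with an adjacent transposition, so their compositions give every permutation.

Put $p_w=\prod_{i\in w}p_i$, and give $w$ the mass $p_w(1-\sum_{i\in w}p_i)$. The transition from $w$ that draws $j\notin w$ carries mass $p_wp_j$. The mass entering $w'$ is therefore $\sum_{i\notin w'}p_ip_{w'}$, which is the mass of $w'$. So this measure is stationary. The total mass of the transitions that draw $j$ is $\sum_{w\not\ni j}p_wp_j$, which is proportional to $\pi_j$. Hence

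$$h_j(w)=\Pr(j_t=j\mid w_{t-1}=w)-\pi_j$$

has stationary mean zero.

By irreducibility, the kernel of $I-Q$ consists of the constants. Its range thus has codimension one and consists of all functions of stationary mean zero. Solve $(I-Q)\gamma_j=h_j$ and set $c_j^t=\gamma_j(w_t)$. □

The stationary measure in this proof corresponds to King's product form for a first-in first-out cache [15], observed only at misses.

### B. Statement and Proof

To treat two detectors at once, we use a general update in the spirit of [11]:

$$\mathbf x^t=\mathbf x^{t-1}+\alpha_t\mathbf G_{j_t}^H(\mathbf b_{j_t}-\mathbf G_{j_t}\mathbf x^{t-1}). \tag{9}$$

Assume that $\|\mathbf G_j\|\le1$ for all $j$ and that $\mathbf A=\sum_j\pi_j\mathbf G_j^H\mathbf G_j$ is positive definite. Let $\mu=\lambda_{\min}(\mathbf A)$. Let $\mathbf z$ be the minimizer, and $\nu$ the minimum value, of

$$\mathbf u\mapsto\sum_j\pi_j\|\mathbf b_j-\mathbf G_j\mathbf u\|^2.$$

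**Theorem 1.** *Under these assumptions, run (9) from any $\mathbf x^0$, with the sampling of Section II-B and the step-sizes (2).*

*(a) Suppose $f=0$, $\eta\le\mu$ and $g(0)=\|\mathbf x^0-\mathbf z\|^2/\bar\nu$, where $\bar\nu>0$ and $\bar\nu\ge\nu$. Then, for every $L$,*

$$E\|\mathbf x^L-\mathbf z\|^2\le\prod_{t=1}^L(1-\eta\alpha_t)\,\|\mathbf x^0-\mathbf z\|^2. \tag{10}$$

*(b) For every $f$, $\eta\in(0,1]$ and $g(0)>0$, and every $\theta\in(0,1]$ with $\theta<2\mu/\eta$,*

$$E\|\mathbf x^L-\mathbf z\|^2=O(L^{-\theta}). \tag{11}$$

*In particular, if $\eta<2\mu$, then $E\|\mathbf x^L-\mathbf z\|^2\le C\prod_{t=1}^L(1-\eta\alpha_t)$ for some $C$ independent of $L$.*

*Proof.* Write $\mathbf e^t=\mathbf x^t-\mathbf z$, $m_t=E\|\mathbf e^t\|^2$ and $\boldsymbol\rho_j=\mathbf b_j-\mathbf G_j\mathbf z$. Define

$$\psi_j(\mathbf e)=2\operatorname{Re}\langle\mathbf G_j\mathbf e,\ \boldsymbol\rho_j-\mathbf G_j\mathbf e\rangle.$$

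Expanding the square in (9) and using $\|\mathbf G_j\|\le1$ gives

$$\|\mathbf e^t\|^2\le\|\mathbf e^{t-1}\|^2+\alpha_t\psi_{j_t}(\mathbf e^{t-1})+\alpha_t^2\|\boldsymbol\rho_{j_t}-\mathbf G_{j_t}\mathbf e^{t-1}\|^2. \tag{12}$$

The normal equations $\sum_j\pi_j\mathbf G_j^H\boldsymbol\rho_j=\mathbf 0$ give, for every $\mathbf e$,

$$\sum_j\pi_j\psi_j(\mathbf e)=-2\mathbf e^H\mathbf A\mathbf e,\qquad \sum_j\pi_j\|\boldsymbol\rho_j-\mathbf G_j\mathbf e\|^2=\nu+\mathbf e^H\mathbf A\mathbf e. \tag{13}$$

*(a)* If $\mathbf x^0=\mathbf z$, then (2) gives zero step-sizes and (10) is trivial. Otherwise, since $j_t$ has law $\pi$ and is independent of the past, (12) and (13) yield

$$m_t\le\big[1-(2\alpha_t-\alpha_t^2)\eta\big]m_{t-1}+\alpha_t^2\bar\nu.$$

The bracket is nonnegative. Suppose $m_{t-1}\le\bar\nu g$ with $g=g(t-1)$. Since $\alpha_t(1+\eta g)=\eta g$,

$$m_t/\bar\nu\le g-2\eta\alpha_tg+\alpha_t^2(1+\eta g)=(1-\eta\alpha_t)g=g(t).$$

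As $m_0=\bar\nu g(0)$, induction proves (10).

*(b)* For $t>f$, define the corrected error

$$v_t=m_t+\alpha_tE\sum_jc_j^t\psi_j(\mathbf e^t).$$

The $c_j^t$ are bounded and the $\psi_j$ are quadratic, so

$$|v_t-m_t|=O(t^{-1})(1+m_t). \tag{14}$$

Also $\|\mathbf e^t-\mathbf e^{t-1}\|=O(t^{-1})(1+\|\mathbf e^{t-1}\|)$, and hence

$$|\psi_j(\mathbf e^t)-\psi_j(\mathbf e^{t-1})|=O(t^{-1})(1+\|\mathbf e^{t-1}\|^2).$$

In $v_t-v_{t-1}$ we may therefore replace $\psi_j(\mathbf e^t)$ by $\psi_j(\mathbf e^{t-1})$ and, by (6), $\alpha_{t-1}$ by $\alpha_t$. Each replacement costs $O(t^{-2})(1+m_{t-1})$. Using (12), then (8) and (13), we obtain

$$\begin{aligned}
v_t-v_{t-1}&\le\alpha_tE\sum_j\big(\mathbb 1\{j_t=j\}+c_j^t-c_j^{t-1}\big)\psi_j(\mathbf e^{t-1})+O(t^{-2})(1+m_{t-1})\\
&\le-2\mu\alpha_tm_{t-1}+O(t^{-2})(1+m_{t-1}).
\end{aligned}$$

Choose $\kappa$ with $\theta<\kappa<2\mu/\eta$. Add $\kappa v_{t-1}/t$ to both sides and apply (14) on the right. The coefficient of $m_{t-1}$ becomes $\kappa/t-2\mu\alpha_t+O(t^{-2})$, which is eventually negative by (6). Thus, for some $B>0$ and all large $t$,

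$$v_t\le(1-\kappa/t)v_{t-1}+B/t^2.$$

We finish as in Chung's lemma [16]. Put $u_t=t^\theta\max(v_t,0)$ and $\delta=(\kappa-\theta)/2$. For large $t$, we have $(1-\kappa/t)(t/(t-1))^\theta\le1-\delta/t$. Since $\theta\le1$,

$$u_t\le(1-\delta/t)u_{t-1}+B/t\le\max(u_{t-1},B/\delta).$$

So $u_t$ is bounded, and (14) gives (11). The last assertion follows by taking $\theta=1$ and using (6). □

Part (b) also holds for a fixed cyclic order, as in the ring detector of [1]. In that case the proof of Lemma 2 for $f=r-1$ applies unchanged.

## V. Consequences for Distributed Detection

### A. The Limit of MCRBK

Take $\mathbf G_j=\mathbf H_j^\dagger\mathbf H_j$ and $\mathbf b_j=\mathbf H_j^\dagger\mathbf y_j$. Then $\mathbf G_j$ is an orthogonal projection and (9) is exactly (1). Moreover, $\mathbf A$ is positive definite because $\mathbf H$ has full column rank.

**Corollary 1.** *Theorem 1 applies to MCRBK, with*

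$$\mathbf A=\sum_j\pi_j\mathbf H_j^\dagger\mathbf H_j,\qquad \mathbf z=\mathbf A^{-1}\sum_j\pi_j\mathbf H_j^\dagger\mathbf y_j. \tag{15}$$

*In particular, with the constants (3) and $\mathbf x^0\ne\mathbf x^*$, MCRBK converges to $\mathbf z$ in mean square for every $f$ and $p$.*

In the Rayleigh model used in [1], this limit is not the claimed one.

**Theorem 2.** *Let $q\le K<N$, and let $\mathbf H$ have independent $\mathcal{CN}(0,1)$ entries, independent of $\mathbf n$. Fix $f$, $p$, $\mathbf x$ and $\mathbf x^0$, none depending on $(\mathbf H,\mathbf n)$. For almost every $(\mathbf H,\mathbf n)$, MCRBK with the constants (3) satisfies*

$$\lim_{L\to\infty}E\|\mathbf x^L-\mathbf x^*\|^2=\|\mathbf z-\mathbf x^*\|^2>0,$$

*while the right side of (4) tends to zero.*

*Proof.* Almost surely, $\mathbf H$ has full column rank, every $\mathbf H_j$ has full row rank, and $\mathbf x^*\ne\mathbf x^0$. By Corollary 1 and Lemma 1, it remains only to show that $\mathbf z\ne\mathbf x^*$.

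By (15),

$$\mathbf A(\mathbf z-\mathbf x^*)=T(\mathbf y-\mathbf H\mathbf x^*),\qquad T(\mathbf d)=\sum_j\pi_j\mathbf H_j^\dagger\mathbf d_j.$$

Given $\mathbf H$, the residual $\mathbf y-\mathbf H\mathbf x^*$ is a nondegenerate Gaussian vector in $\ker\mathbf H^H$. So it suffices to show that, almost surely, $T$ is not identically zero on this kernel.

Write $\mathbf H_j=s_j\mathbf U_j$, where $s_j$ is the Frobenius norm of $\mathbf H_j$. Conditionally on all the $\mathbf U_j$, the $s_j$ are independent and have densities. Since $N>K$, we can choose $\mathbf a\ne\mathbf 0$, depending only on the $\mathbf U_j$, with $\sum_j\mathbf U_j^H\mathbf a_j=\mathbf 0$. The vector $\mathbf d$ with blocks $\mathbf a_j/s_j$ lies in $\ker\mathbf H^H$, and

$$T(\mathbf d)=\sum_j\pi_js_j^{-2}\mathbf U_j^\dagger\mathbf a_j.$$

Some block $\mathbf a_k$ is nonzero, and then $\mathbf U_k^\dagger\mathbf a_k\ne\mathbf 0$ by full row rank. Given the other $s_j$, the sum vanishes for at most one value of $s_k$. This event has probability zero. □

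Averaging over the channel and noise does not rescue (4). By Fatou's lemma, the averaged left side has a positive lower limit. The averaged right side tends to zero by dominated convergence, because $\|\mathbf x^*-\mathbf x\|^2$ has the finite mean $\sigma^2K/(N-K)$.

These results do not contradict the error rates simulated in [1], since $\mathbf z$ may be close to $\mathbf x^*$.

### B. Reaching the Least Squares Solution

Fix $\beta\ge\max_j\|\mathbf H_j\|^2/\pi_j$, and take $\mathbf G_j=\mathbf H_j/\sqrt{\beta\pi_j}$ and $\mathbf b_j=\mathbf y_j/\sqrt{\beta\pi_j}$. The objective defining $\mathbf z$ becomes $\|\mathbf y-\mathbf H\mathbf u\|^2/\beta$, which gives the following result.

**Corollary 2.** *Theorem 1 applies to the update*

$$\mathbf x^t=\mathbf x^{t-1}+\frac{\alpha_t}{\beta\pi_j}\mathbf H_j^H(\mathbf y_j-\mathbf H_j\mathbf x^{t-1}),\qquad j=j_t, \tag{16}$$

*with $\mathbf z=\mathbf x^*$, $\mu=\sigma_{\min}^2(\mathbf H)/\beta$ and $\nu=\|\mathbf y-\mathbf H\mathbf x^*\|^2/\beta$.*

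This is the classical incremental gradient step with importance weights. Like MCRBK, it passes one vector of length $K$ between DUs. For $q=1$, $f=0$, $p_j\propto\|\mathbf H_j\|^2$ and $\beta=\|\mathbf H\|_F^2$, part (a) gives the product bound of [9, Theorem 1.2].

### C. Limits on Further Improvement

*The exact bound (10) does not extend to all $f$ and $p$.* Take $K=q=1$, $\mathbf H=(1,1)^T$ and $\mathbf y=(1,-1)^T$. Let $f=1$, $p=(3/4,1/4)$ and $x^0=1/4$. Then $z=x^*=0$, and (1) coincides with (16) for $\beta=2$. We have $Ex^1=(1+\alpha_1)/4$, so $E|x^1|^2>|x^0|^2$ for every $\alpha_1>0$. No choice of positive step-size constants gives (10).

*Convergence need not be exponential.* In the same example, $x^t=(1-\alpha_t)x^{t-1}\pm\alpha_t$. Hence $|x^t|+|x^{t-1}|\ge\alpha_t\sim1/(\eta t)$ along every sample path.

*The exponent in (11) cannot in general exceed $2\mu/\eta$.* In the setting of Proposition 1 with $f=0$, we have $\mu=1/K$ and $\mathbf z=\mathbf x^*$. The computation in (5) applies at every step and for every $\eta\in(0,1]$, so

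$$\frac{E\|\mathbf x^L-\mathbf z\|^2}{\|\mathbf x^0-\mathbf z\|^2}=\prod_{t=1}^L\Big(1-\frac{2\alpha_t-\alpha_t^2}{K}\Big)=L^{-2\mu/\eta+o(1)}.$$

With the value $\eta=1$ prescribed by (3), the bound (4) therefore fails by an unbounded factor whenever $K\ge3$.

## VI. Conclusion

The main theorem of [1] fails in both its bound and its limit. For a full column rank channel and positive sampling probabilities, MCRBK with the step-sizes (2) converges in mean square to the weighted solution (15). The update (16) converges to the LS solution instead. With the corrected constants of Theorem 1, both satisfy the product bound about their limits, exactly for independent sampling and up to a problem-dependent factor for conditional sampling.
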